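# Sequential Convex Programming with Varying DC Decompositions: Optimal Local Rates and Multistep Quadratic Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast sequential convex programming (SCP) with DC constraints can converge if the DC decomposition changes from step to step. Adding a fixed convex quadratic to both DC components shrinks the subproblems and never improves the local rate. We show that adding varying quadratics can improve it. Let $\rho_1\le\dots\le\rho_d$ be the tangential eigenvalues of the SCP iteration at a nondegenerate minimizer. The infimum of the attainable rates is $\rho_d$ for constant choices, $(\rho_1\cdots\rho_d)^{1/d}$ for periodic choices, and $\rho_1$ for adaptive choices. A finite cycle of SCP steps squares the error if and only if $\rho_1=0$, which one dummy variable always ensures. We determine the length of the shortest such cycle up to an absolute constant. All steps are full, feasible and monotone.

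## 1 Introduction

Let $f$, $u_i$ and $v_i$ $(i=1,\dots,m)$ be convex $C^3$ functions on $\mathbf R^n$. We consider the problem

$$
\min_{x\in\mathbf R^n} f(x)\quad\text{s.t.}\quad g(x):=u(x)-v(x)\le 0. \tag{P}
$$

Smooth convex constraints are included by taking $v_i=0$. The SCP algorithm studied by Quoc and Diehl [11], also called the convex-concave procedure [7], linearizes $v$ at the current point and solves the resulting convex problem. It needs no line search.

The algorithm depends on the decomposition $(u,v)$. In an example of [11, Section 3], adding $x_2^2$ to both components doubles the number of iterations, and components with little curvature are recommended there. That experiment runs each decomposition separately. We ask what happens when several decompositions are used in the same run. Can the worse ones help, and by how much?

### 1.1 Choosing a DC decomposition

A decomposition is *dominated* by another if it arises from it by adding a nonaffine convex function to both components. Bomze and Locatelli [6] studied this order for quadratics. Ahmadi and Hall [2] extended it to polynomials, showed that a dominated decomposition gives a looser convex model at every point, and selected decompositions by minimizing curvature. For a fixed decomposition, the exact local linear rate of SCP is known; see the survey [8]. Niu [9] recently related the local rate to the decomposition in the unconstrained case.

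These results compare single steps or fixed decompositions. Acceleration methods such as [3] instead move beyond the solution of the subproblem. Here every iterate is the exact solution of an SCP subproblem. We obtain the following results.

- Periodic use of dominated decompositions replaces the largest eigenvalue of the iteration by the geometric mean of its eigenvalues, and no periodic choice among them does better (Theorem 1).
- If one eigenvalue vanishes, a finite cycle of decompositions squares the error. We find its shortest length for every spectrum, up to an absolute constant (Theorem 2).
- An adaptive rule that does not know the solution approaches the smallest eigenvalue, which is optimal. It converges quadratically if that eigenvalue vanishes (Theorem 3).

To our knowledge, neither these optimal rates nor acceleration by dominated decompositions has been established before.

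### 1.2 Products of positive definite matrices

Our constructions use two known ideas. The first is that a product of positive definite matrices can be a rotation. This goes back to Ballantine [4]; see also Abdelgalil and Georgiou [1]. We need a quantitative form with all factors just below the identity. The second is that occasional rotations can reduce the growth rate of a matrix product to the bound given by the determinant. We take this from Bochi and Morris [5, Example 1.1]. Theorem 2 requires in addition a parallel schedule of rotations and a matching bound on how fast a subspace can turn.

### 1.3 Notation and definitions

We write $\preceq$ for the semidefinite order, $\operatorname{spr}$ for the spectral radius, and $e_j$ for the unit vectors. The orthogonal projector onto a subspace $V$ is $P_V$, and $O_\theta$ is the rotation of $\mathbf R^2$ by $\theta$.

A *shift* is a tuple $R=(R_1,\dots,R_m)$ of symmetric positive semidefinite $n\times n$ matrices. It defines the decomposition

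$$
g_i(x)=\big(u_i(x)+\tfrac12x^TR_ix\big)-\big(v_i(x)+\tfrac12x^TR_ix\big).
$$

### 1.4 Optimality conditions

Let $(x^*,\lambda^*)$ be a KKT point of (P) with active set $\mathcal A\neq\emptyset$. Let $G$ have the rows $\nabla g_i(x^*)^T$, $i\in\mathcal A$, and put

$$
T:=\ker G,\qquad H:=\nabla^2f(x^*)+\sum_i\lambda_i^*\nabla^2g_i(x^*),\qquad W:=\sum_i\lambda_i^*\nabla^2v_i(x^*).
$$

All local statements are made under the following standard assumption.

**Assumption A.** The matrix $G$ has full row rank, $\lambda_i^*>0$ for $i\in\mathcal A$, $d:=\dim T\ge1$, and $H$ is positive definite on $T$.

Choose a matrix $Z$ whose columns form a basis of $T$ such that

$$
Z^THZ=I,\qquad Z^TWZ=\operatorname{diag}(\beta_1,\dots,\beta_d),\qquad 0\le\beta_1\le\dots\le\beta_d.
$$

We define

$$
\kappa_j:=1+\beta_j,\qquad \rho_j:=1-1/\kappa_j,\qquad M_0:=\operatorname{diag}(\rho_1,\dots,\rho_d),
$$

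and denote by $p$ the number of indices with $\rho_j=0$.

Section 2 gives two examples. Section 3 states the algorithm and computes its derivative. Section 4 determines the optimal rates, and Section 5 the shortest cycle that squares the error. Section 6 presents the adaptive algorithm.

## 2 Motivating examples

Both problems below have the unique solution $x^*=0$. In each subproblem the constraint is active and determines $x_3$, so the iterates can be computed by hand.

### 2.1 A concave constraint

Consider

$$
\min\ 5x_1^2+6x_2^2+x_3\quad\text{s.t.}\quad -x_3-x_2^2\le0 .
$$

Up to affine terms, the decomposition $u=-x_3$, $v=x_2^2$ dominates every other one. If a convex quadratic form $q$ in $(x_1,x_2)$ is added to both components, the step from $y$ minimizes

$$
5x_1^2+5x_2^2+(x_2-y_2)^2+q(x-y).
$$

For $q=0$ the result is $(0,y_2/6)$, so the convergence is linear. Now use in turn $q=0$, $\,5(2x_1+x_2)^2$, $\,5(2x_1-x_2)^2$ and $0$. For all real $s,t$, the first two coordinates evolve as

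$$
(s,210t)\mapsto(0,35t)\mapsto(10t,10t)\mapsto(4t,0)\mapsto(0,0).
$$

The last step also gives $x_3=0$. Thus two dominated decompositions make SCP terminate at the solution in four steps from every starting point.

### 2.2 An indefinite quadratic constraint

Consider

$$
\min\ 15x_2^2+x_3\quad\text{s.t.}\quad 3x_1^2-3x_2^2-x_3\le0 .
$$

The spectral decomposition, with $v=3x_2^2$, has rate $1/5$. The decompositions $u_\pm=(2x_1\pm x_2)^2-x_3$, $v_\pm=(x_1\pm2x_2)^2$ give the steps

$$
(y_1,y_2)\mapsto\tfrac1{10}(y_1\pm2y_2)\,(2,\pm1).
$$

Each has the worse rate $2/5$. When they alternate, $(x_1,x_2)$ vanishes after two steps and $x_3$ after three.

## 3 Sequential convex programming with varying decompositions

For a point $y$ and a shift $R$, set

$$
\hat g_i(x;y,R):=u_i(x)-v_i(y)-\nabla v_i(y)^T(x-y)+\tfrac12(x-y)^TR_i(x-y).
$$

The SCP subproblem of the shifted decomposition is

$$
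\mathrm P(y;R):\qquad \min_x f(x)\quad\text{s.t.}\quad\hat g(x;y,R)\le0 .
$$

---

**Algorithm 1**

**Initialization:** Choose a feasible point $x^0$.

**Iteration $k$** $(k=0,1,\dots)$:

- *Step 1:* Select a shift $R^k$.
- *Step 2:* Let $x^{k+1}$ be a solution of $\mathrm P(x^k;R^k)$.

---

We have $\hat g(\cdot\,;y,R)\ge g$, with equality at $y$. Hence the iterates are feasible and $f(x^{k+1})\le f(x^k)$, whichever shifts are selected.

The first lemma is the usual linearization of SCP (cf. [8]), stated uniformly in the shift. Put

$$
W_R:=W+\sum_i\lambda_i^*R_i,\qquad J_R:=Z(I+Z^TW_RZ)^{-1}Z^TW_R,\qquad M_R:=I-(I+Z^TW_RZ)^{-1}.
$$

For $R=0$ this agrees with the earlier definition of $M_0$.

**Lemma 1.** *Let $\mathcal R$ be a compact set of shifts. For all $y$ near $x^*$ and all $R\in\mathcal R$, problem $\mathrm P(y;R)$ has a unique solution $\Phi_R(y)$ and a unique multiplier $\lambda$. Moreover, $\{i:\lambda_i>0\}=\mathcal A$ and, uniformly on $\mathcal R$,*

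$$
\lambda=\lambda^*+O(\|y-x^*\|),\qquad \Phi_R(y)-x^*=J_R(y-x^*)+O(\|y-x^*\|^2). \tag{1}
$$

*Proof.* Consider the $C^2$ system

$$
\nabla f(x)+\sum_{i\in\mathcal A}\lambda_i\nabla_x\hat g_i(x;y,R)=0,\qquad \hat g_i(x;y,R)=0\quad(i\in\mathcal A).
$$

For $y=x^*$ and any $R$, it is solved by $(x^*,\lambda^*_{\mathcal A})$. Its derivatives there with respect to $(x,\lambda_{\mathcal A})$ and $y$ are

$$
\begin{pmatrix}H+W_R&G^T\\G&0\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}-W_R\\0\end{pmatrix}.
$$

The first matrix is nonsingular by Assumption A. The implicit function theorem gives a solution that is $C^2$ in $(y,R)$, and a finite cover of $\mathcal R$ makes the neighbourhood and the constants uniform. The derivative at $y=x^*$ satisfies $G\dot x=0$ and $Z^T(H+W_R)\dot x=Z^TW_R\dot y$. Thus $\dot x=J_R\dot y$.

For $y$ near $x^*$, the multipliers indexed by $\mathcal A$ stay positive and the other constraints stay inactive. We have therefore found a KKT point of the convex problem $\mathrm P(y;R)$. The second-order condition and the linear independence persist by continuity. They give uniqueness of the minimizer and of the multiplier, respectively. ∎

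The next lemma reduces the choice of shifts to a problem about products from the matrix interval

$$
\mathcal M:=\{M=M^T:\ M_0\preceq M\prec I\}.
$$

**Lemma 2.** *The matrices $M_R$ fill exactly the set $\mathcal M$. For any shifts $R^1,\dots,R^N$, the products $J_{R^N}\cdots J_{R^1}$ and $M_{R^N}\cdots M_{R^1}$ have the same spectral radius, and one is zero if and only if the other is.*

*Proof.* Inversion reverses the order of positive definite matrices, so $W_R\succeq W$ gives $M_R\in\mathcal M$. Conversely, let $M\in\mathcal M$. Pick one $i\in\mathcal A$ and set

$$
R_i:=\frac1{\lambda_i^*}(Z^+)^T\big[(I-M)^{-1}-(I-M_0)^{-1}\big]Z^+,\qquad Z^+:=(Z^TZ)^{-1}Z^T, \tag{2}
$$

with all other components zero. Then $R_i\succeq0$ and $M_R=M$.

Each $J_R$ maps $\mathbf R^n$ into $T$, and $J_RZ=ZM_R$. This proves the equality of spectral radii. Since $W_R\succeq0$, the matrices $W_RZ$ and $Z^TW_RZ$ have the same kernel, so their transposes have the same range. Hence $J_R\mathbf R^n=J_RT$. A product of the matrices $J_R$ therefore vanishes exactly when it vanishes on $T$. ∎

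A *cycle* of length $N$ is a list $\mathbf C=(R^1,\dots,R^N)$ used periodically in Algorithm 1. With $\Psi:=\Phi_{R^N}\circ\dots\circ\Phi_{R^1}$, its *rate* is

$$
r(\mathbf C):=\operatorname{spr}\big(\Psi'(x^*)\big)^{1/N}<1.
$$

This is the worst-case root-convergence factor per subproblem at $x^*$ [10, Theorem 10.1.4]. We call the cycle *squaring* if

$$
\|\Psi(y)-x^*\|=O(\|y-x^*\|^2).
$$

By Lemmas 1 and 2, a cycle is squaring if and only if $M_{R^N}\cdots M_{R^1}=0$.

**Remark 1.** Only the Hessians at $x^*$ enter $J_R$. The results on cycles thus remain the same if arbitrary convex $C^3$ functions are added instead of quadratics. If $u$ is affine, this covers all $C^3$ decompositions of $g$.

## 4 Optimal local convergence rates

The key property is that matrices slightly below the identity can turn the error by a prescribed angle.

**Lemma 3.** *Let $L\ge10$ be an integer and $\theta\in[0,\pi/2]$. There are symmetric $2\times2$ matrices $S_1,\dots,S_L$ with eigenvalues in $[1-10/L,\ 1-25/L^2]$ such that $S_L\cdots S_1=cO_\theta$ for some $c\in(0,1)$.*

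*Proof.* Put $\phi:=\pi/L$ and $\alpha:=(\pi+\theta)/L$, so that $\phi\le\alpha<5/L\le1/2$. Define $\delta\ge0$ by $\sqrt{1-\delta^2}=\cos\alpha/\cos\phi$. Then $\delta\le\sin\alpha<5/L$. Let

$$
\Delta:=(1-5/L)\operatorname{diag}(1+\delta,1-\delta),\qquad S_k:=O_{k\alpha}\Delta O_{-k\alpha}.
$$

The eigenvalues lie in the required interval, and $S_L\cdots S_1=O_{L\alpha}(\Delta O_{-\alpha})^L$.

With $\sigma:=(1-5/L)\sqrt{1-\delta^2}$, the matrix $\Delta O_{-\alpha}$ has determinant $\sigma^2$ and trace $2\sigma\cos\phi$. Its eigenvalues are the distinct numbers $\sigma e^{\pm\mathrm i\phi}$, so its $L$th power is $-\sigma^LI$. Since $O_{L\alpha}=-O_\theta$, the product equals $\sigma^LO_\theta$. ∎

**Remark 2** (*Exchanges*). Let $i<j$ and $L\ge10\kappa_j$. Replace the block of $M_0$ on the coordinates $i,j$ successively by $S_1,\dots,S_L$, with $\theta=\pi/2$. The resulting matrices belong to $\mathcal M$, because $1-10/L\ge\rho_j\ge\rho_i$. Their product interchanges the lines $\mathbf Re_i$ and $\mathbf Re_j$. We call this an *exchange*. Exchanges on disjoint pairs can overlap in time. A coordinate $l$ that takes part in no exchange is multiplied by $\rho_l$ at each step.

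**Theorem 1.** *Under Assumption A, the following statements hold.*

*(i) The smallest rate of a constant shift is $\rho_d$, and it is attained by $R=0$.*

*(ii) The infimum of the rates of all cycles is*

$$
\inf_{\mathbf C}r(\mathbf C)=(\rho_1\cdots\rho_d)^{1/d}=\left(\frac{\det Z^TWZ}{\det Z^T(H+W)Z}\right)^{1/d}. \tag{3}
$$

*(iii) Let $\rho_1>0$ and let $\mathcal R$ be a compact set of shifts. There are $\eta,\varepsilon>0$ with the following property. If $x^0=x^*+Za+b$ with $b\perp T$, $0<\|a\|\le\varepsilon$ and $\|b\|\le\eta\|a\|$, then every choice of shifts $R^k\in\mathcal R$ gives*

$$
\liminf_{k\to\infty}\|x^k-x^*\|^{1/k}\ge\rho_1 .
$$

*Proof.* Statement (i) follows from $M_R\succeq M_0$.

For (ii), every $M\in\mathcal M$ satisfies $\det M\ge\det M_0$. A product of $N$ such matrices thus has spectral radius at least $(\det M_0)^{N/d}$, which is the lower bound.

For the upper bound, perform the exchanges $(1,2),(2,3),\dots,(d-1,d)$ one after another. Let $N_0$ be the total number of steps and $X$ their product. Then $Xe_j=c_je_{\pi(j)}$, where $|c_j|\le1$ and the permutation $\pi$ is a $d$-cycle. For every integer $\nu\ge1$,

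$$
(XM_0^\nu)^d=(c_1\cdots c_d)(\det M_0)^\nu I .
$$

The corresponding cycle has length $\nu+N_0$ and rate at most $(\det M_0)^{\nu/(d(\nu+N_0))}$. Letting $\nu\to\infty$ proves (3).

For (iii), write $x^k-x^*=Za^k+b^k$ with $b^k\perp T$. By (1), there is a constant $C$ such that, near $x^*$,

$$
\|a^{k+1}-M_{R^k}a^k\|\le C(\|b^k\|+\|a^k\|^2),\qquad \|b^{k+1}\|\le C(\|a^k\|^2+\|b^k\|^2). \tag{4}
$$

Let $\bar\rho:=\max_{R\in\mathcal R}\|M_R\|<1$. Choose $\eta\le1$ with $4C\eta\le\min\{\rho_1,1-\bar\rho\}$. Then choose $\varepsilon\le\eta$ so small that (4) applies and $4C\varepsilon\le\eta\rho_1$. If $0<\|a^k\|\le\varepsilon$ and $\|b^k\|\le\eta\|a^k\|$, then (4) yields

$$
\frac{\rho_1}2\|a^k\|\le\|a^{k+1}\|\le\frac{1+\bar\rho}2\|a^k\|,\qquad \frac{\|b^{k+1}\|}{\|a^{k+1}\|}\le\frac{4C}{\rho_1}\|a^k\|\le\eta .
$$

By induction these inequalities hold for all $k$. Hence $a^k\to0$ and $\|b^k\|/\|a^k\|\to0$. Using (4) and $M_{R^k}\succeq\rho_1I$ once more, we get $\liminf_k\|a^{k+1}\|/\|a^k\|\ge\rho_1$, which implies (iii). ∎

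Since $G$ has full row rank, the starting points in (iii) include strictly feasible points arbitrarily close to $x^*$. The shifts in (iii) may depend on the iterates and even on $x^*$. Section 6 shows that the bound is sharp.

## 5 The shortest squaring cycle

Suppose that $p\ge1$. One step can annihilate at most $p$ dimensions, and all other directions must first be turned into the kernel of $M_0$. The next lemma limits the speed at which this can happen.

**Lemma 4.** *Let $E\subset\mathbf R^d$ be a subspace of codimension $j$, let $0<\rho<1$, and let $M$ be symmetric with $\rho P_E\preceq M\preceq I$. Put $\omega(V):=\operatorname{tr}(P_EP_V)$. Then every subspace $V$ satisfies*

$$
\omega(V)-\omega(MV)\le\tfrac12\min\{j,d-j\}\log(1/\rho). \tag{5}
$$

*Proof.* Assume first that $M$ is invertible, and put $K:=-\log M\succeq0$. For a unit vector $w\in E$ we have $M\succeq\rho ww^T$, and hence $w^TM^{-1}w\le1/\rho$. Jensen's inequality gives

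$$
w^TKw\le\log(w^TM^{-1}w)\le\log(1/\rho). \tag{6}
$$

Let $P=P(t)$ be the orthogonal projector onto $e^{-tK}V$, and let $U:=2P-I$, which is symmetric and orthogonal. Write $P=Y(Y^TY)^{-1}Y^T$ with a basis matrix satisfying $\dot Y=-KY$. Differentiation gives

$$
\dot P=-KP-PK+2PKP=\tfrac12(UKU-K).
$$

Since $UP_EU=P_{UE}$, we obtain

$$
-\frac{d}{dt}\operatorname{tr}(P_EP)=\tfrac12\operatorname{tr}\big(K(P_E-P_{UE})\big)\le\tfrac12\operatorname{tr}\big(K(P_E-P_{E\cap UE})\big).
$$

We have $\dim(E\cap UE)\ge d-2j$. Thus $P_E-P_{E\cap UE}$ is the projector onto a subspace of $E$ of dimension at most $\min\{j,d-j\}$. Applying (6) to an orthonormal basis of this subspace and integrating over $t\in[0,1]$ proves (5).

Now let $M$ be singular, and let $\Pi$ be the projector onto its range. We have $\ker M\perp E$, and $V$ is contained in the orthogonal sum $\Pi V\oplus\ker M$. Hence $\omega(V)\le\omega(\Pi V)$. The matrix $M+I-\Pi$ is invertible, satisfies the hypotheses, and maps $\Pi V$ onto $MV$. The first case now gives (5). ∎

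**Theorem 2.** *Under Assumption A, a squaring cycle exists if and only if $p\ge1$. If $p=d$, one unshifted step suffices. If $1\le p<d$, the shortest length $N^*$ of a squaring cycle satisfies*

$$
\tfrac12\Lambda\le N^*\le252\,\Lambda,\qquad\text{where}\quad\Lambda:=d\max_{p\le j<d}\frac{\kappa_{j+1}}j .
$$

*Proof.* If $p=0$, all matrices in $\mathcal M$ are invertible. If $p=d$, then $M_0=0$. It remains to treat $1\le p<d$.

*Lower bound.* Let $M_N\cdots M_1=0$ with all factors in $\mathcal M$, and fix $j$ with $p\le j<d$. Each factor has a kernel of dimension at most $p\le j$, so $N\ge d/j$.

Apply Lemma 4 with $E=\operatorname{span}(e_{j+1},\dots,e_d)$ and $\rho=\rho_{j+1}$ to the subspaces $M_k\cdots M_1\mathbf R^d$. Along them, $\omega$ goes from $d-j$ to $0$. Since $\log(1/\rho_{j+1})\le1/\beta_{j+1}$, it follows that

$$
N\ge\frac{2(d-j)}{\min\{j,d-j\}}\,\beta_{j+1}=\frac{2\max\{j,d-j\}}j\,\beta_{j+1}\ge\frac dj\,\beta_{j+1}.
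$$

Adding the two bounds gives $2N\ge d\kappa_{j+1}/j$.

*Upper bound.* Arrange the coordinates in a binary forest. The roots are $1,\dots,p$, and the children of $j$ are $p+2j-1$ and $p+2j$, whenever these are at most $d$. A node $j$ has level $\ell$ exactly when

$$
(2^\ell-1)p<j\le(2^{\ell+1}-1)p.
$$

The largest level $h$ therefore satisfies $2^hp<2d$.

Put $\gamma:=\Lambda/d$ and $\tau:=\lceil20\gamma p\rceil$. Since $\gamma p\ge1$, we have $\tau\le21\gamma p$. A node $j$ of level $\ell\ge1$ satisfies

$$
10\kappa_j\le10\gamma(j-1)\le2^\ell\tau .
$$

By Remark 2, it can be exchanged with its parent in exactly $2^\ell\tau$ steps.

We measure time in units of $\tau$ steps and assign offsets $o_j$ to the nodes. Roots have offset $0$. The first and second children of a node $j$ of level $\ell$ have offsets $o_j+2^\ell$ and $o_j+4\cdot2^\ell$. By induction, $o_j\le4(2^\ell-1)$ at level $\ell$. The *windows* of $j$ are the time intervals

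$$
\big[\,o_j+3i\,2^\ell,\ o_j+(3i+1)2^\ell\,\big),\qquad i=0,1,2,\dots
$$

During each of its windows, a node other than a root is exchanged with its parent. A root takes part in no exchange during its own windows, so its coordinate is then multiplied by zero.

The gap after window $i$ of $j$ has length $2^{\ell+1}$. By the choice of offsets, window $i$ of the first child is exactly gap $2i$ of $j$, and window $i$ of the second child is exactly gap $2i+1$. No coordinate is therefore used by two exchanges at once, and the schedule defines a sequence of matrices in $\mathcal M$.

Follow the image of $e_j$, where $j$ has level $\ell$. It remains on the line $\mathbf Re_j$ until time $o_j$. The first window of $j$ moves it to the line of the parent. At the moment this window ends, a window of the parent begins. The vector thus moves up the tree without waiting and is annihilated at the root, by time

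$$
o_j+2^\ell+2^{\ell-1}+\dots+1<6\cdot2^h .
$$

The product of the first $6\cdot2^h\tau$ matrices is consequently zero. Finally, $6\cdot2^h\tau\le126\cdot2^hp\,\gamma<252\Lambda$. ∎

**Remark 3.** If $p\ge d/2$, then $N^*$ is of order $\kappa_d$, whatever the dimension. If $p=1$ and $\kappa_2=\dots=\kappa_d$, it is of order $d\kappa_d$. Intermediate eigenvalues can remove the factor $d$. For $\kappa_j=j$ we still have $p=1$, but $N^*$ is again of order $\kappa_d$.

The condition $p\ge1$ can always be arranged.

**Corollary 1.** *Add variables $z\in\mathbf R^s$ to (P), replace $f(x)$ by $f(x)+\frac12\|z\|^2$, and let the shifts act on $(x,z)$. For every $s\ge1$ there is a squaring cycle at $(x^*,0)$, and each such cycle has length at least $\kappa_d/2$. For $s=d$ there is one of length at most $504\kappa_d$.*

*Proof.* Assumption A is preserved, and $s$ zeros are added to the list $\rho_1,\dots,\rho_d$. The case $\kappa_d=1$ is immediate. Otherwise the new value of $\Lambda$ is at least $\kappa_d$, and it is at most $2\kappa_d$ when $s=d$. ∎

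We can also allow decompositions that are not comparable with each other, as in Section 2.2.

**Corollary 2.** *Let cycles consist of arbitrary $C^3$ DC decompositions of $g$, in the original variables.*

*(i) The infimum of their rates is the infimum of the right-hand side of (3) over all such decompositions.*

*(ii) Suppose that each active $g_i$ is quadratic with Hessian $Q_i$. A squaring cycle exists if and only if there is $w\in T\setminus\{0\}$ such that, for each $i\in\mathcal A$, either $w^TQ_iw>0$ or $Q_iw=0$.*

*Proof.* The objects $\lambda^*$, $H$ and $T$ do not depend on the decomposition. The derivative of each step, restricted to $T$, has as its determinant the quotient in (3). The determinant argument of Theorem 1 gives the lower bound in (i). Applying Theorem 1(ii) to each decomposition gives the upper bound.

In a squaring cycle, one of these restricted derivatives is singular. For that decomposition, some nonzero $w\in T$ satisfies $\nabla^2v_i(x^*)w=0$ for all $i\in\mathcal A$. Then $Q_iw=\nabla^2u_i(x^*)w$, and the stated condition follows from $\nabla^2u_i(x^*)\succeq0$.

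Conversely, suppose that such a $w$ exists. Set $Q_i':=Q_i$ if $Q_iw=0$, and $Q_i':=Q_i-Q_iww^TQ_i/(w^TQ_iw)$ otherwise. Then $Q_i'\preceq Q_i$ and $Q_i'w=0$. Let $Q_i'=Q_i^+-Q_i^-$ be the spectral splitting, and put $v_i(x):=\frac12x^TQ_i^-x$. Both $v_i$ and $g_i+v_i$ are convex, and $Q_i^-w=0$. This decomposition has $p\ge1$, so Theorem 2 applies. ∎

For instance, consider the quadratic programs of [11, Section 6.1] at a solution where Assumption A holds and the indefinite constraint is active. The spectral decomposition used there has $p\ge n_+-|\mathcal A|$, where $n_+$ is the number of positive eigenvalues of the constraint Hessian.

## 6 An adaptive SCP algorithm

The cycles above depend on derivatives at $x^*$. We now use only the current iterate. One unshifted step provides an estimate of the error. The following steps turn this error towards the direction in which SCP contracts fastest.

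---

**Algorithm 2**

**Initialization:** Choose a feasible point $y^0$ and an integer $\nu\ge1$.

**Iteration $k$** $(k=0,1,\dots)$:

- *Step 1:* Solve $\mathrm P(y^k;0)$ for a point $x$ and a multiplier $\lambda$. Put $\tilde{\mathcal A}:=\{i:\lambda_i>0\}$. Form the quantities of Section 1.4 from $(x,\lambda,\tilde{\mathcal A})$ and mark them with a tilde. If $\tilde{\mathcal A}=\emptyset$ or these quantities violate Assumption A, set $y^{k+1}:=x$ and skip Steps 2 and 3.
- *Step 2:* Put $a:=\tilde Z^T\tilde W(y^k-x)$ and $L:=\lceil10\max_j\tilde\kappa_j\rceil$. Choose symmetric matrices $M_1,\dots,M_L$ with eigenvalues in $[1-10/L,\ 1-25/L^2]$ such that $M_L\cdots M_1a\in\mathbf Re_1$. Convert them into shifts $R^1,\dots,R^L$ by (2), using $\lambda$, $\tilde Z$ and $\tilde M_0$. Take the corresponding $L$ SCP steps from $x$.
- *Step 3:* Take $\nu$ further steps with $R=0$, and call the result $y^{k+1}$.

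---

The matrices in Step 2 are explicit. If $a\in\mathbf Re_1$, take $(1-5/L)I$. Otherwise, apply Lemma 3 in the suitably oriented plane spanned by $a$ and $e_1$, and use $(1-5/L)I$ on its orthogonal complement. The choice of $L$ ensures $\tilde M_0\preceq M_l\prec I$ for $l=1,\dots,L$.

**Theorem 3.** *Algorithm 2 has the following properties.*

*(i) Suppose that all subproblems are solvable and that the multipliers of Step 1 exist and are bounded. Then all iterates are feasible, their objective values are nonincreasing, and every accumulation point of $\{y^k\}$ is a KKT point of (P).*

*(ii) Under Assumption A there is a constant $C_0$, independent of $\nu$, with the following property. For each $\nu$ there are a constant $C_\nu$ and a neighbourhood of $x^*$ in which an iteration solves at most $10\kappa_d+\nu+3$ subproblems and*

$$
\|y^{k+1}-x^*\|\le C_0\rho_1^\nu\|y^k-x^*\|+C_\nu\|y^k-x^*\|^2. \tag{7}
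$$

*Proof.* (i) Every step is a step of Algorithm 1, which gives feasibility and monotonicity. Pass to a subsequence along which $y^k\to\bar y$ and the multipliers of Step 1 tend to $\bar\lambda$. The point $x$ of Step 1 minimizes the Lagrangian of its subproblem, so

$$
f(z)+\lambda^T\hat g(z;y^k,0)\ge f(x)\ge f(\bar y)\qquad\text{for all }z .
$$

In the limit, $f(z)+\bar\lambda^T\hat g(z;\bar y,0)\ge f(\bar y)$. Taking $z=\bar y$ and using feasibility gives $\bar\lambda^Tg(\bar y)=0$. Hence $\bar y$ minimizes the left-hand side, and $\nabla f(\bar y)+\sum_i\bar\lambda_i\nabla g_i(\bar y)=0$.

(ii) Let $\varepsilon:=\|y^k-x^*\|$ be small. By Lemma 1, $\tilde{\mathcal A}=\mathcal A$, and $(\lambda,\tilde G,\tilde H,\tilde W)$ differs from $(\lambda^*,G,H,W)$ by $O(\varepsilon)$. Steps 2 and 3 are therefore executed. A basis of $\ker\tilde G$ can be chosen to depend smoothly on $\tilde G$. The min-max formula in such a basis gives $\tilde\beta_j=\beta_j+O(\varepsilon)$. In particular, $L\le10\kappa_d+2$, which proves the count of subproblems.

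The normalization $\tilde Z^T\tilde H\tilde Z=I$ and Assumption A bound both $\tilde Z$ and $\tilde Z^+$. Moreover, $(I-M_l)^{-1}\preceq(L^2/25)I$. All shifts thus lie in one compact set, independent of $\nu$, on which Lemma 1 applies.

For a symmetric matrix $A$ that is positive definite on $\ker G$, put $\Gamma(G,A):=Y(Y^TAY)^{-1}Y^T$, where $Y$ is any basis matrix of $\ker G$. This is the upper left block of

$$
\begin{pmatrix}A&G^T\\G&0\end{pmatrix}^{-1},
$$

so it is smooth in $(G,A)$. We have $ZZ^T=\Gamma(G,H)$ and $J_R=\Gamma(G,H+W_R)W_R$. If $\tilde J_R$ is defined like $J_R$ from the quantities of Step 1, it follows that

$$
\tilde Z\tilde Z^T=ZZ^T+O(\varepsilon),\qquad\tilde J_R=J_R+O(\varepsilon), \tag{8}
$$

uniformly on our compact set. No continuity of eigenvectors is needed here.

The definition of $J_0$ gives $J_0=ZZ^TW(I-J_0)$. Together with (1) and (8), this shows that

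$$
x-x^*=ZZ^TW(y^k-x)+O(\varepsilon^2)=\tilde Za+O(\varepsilon^2).
$$

Apply (1) and (8) to the remaining $L+\nu$ steps. Since $\tilde J_{R^l}\tilde Z=\tilde ZM_l$ and $\tilde J_0\tilde Z=\tilde Z\tilde M_0$, we obtain

$$
y^{k+1}-x^*=\tilde Z\tilde M_0^\nu M_L\cdots M_1a+O(\varepsilon^2),
$$

where the last constant may depend on $\nu$. The vector $M_L\cdots M_1a$ is a multiple of $e_1$ of norm at most $\|a\|=O(\varepsilon)$. The first term therefore has norm at most $C_0\tilde\rho_1^\nu\varepsilon$, with $C_0$ independent of $\nu$. Since $\tilde\rho_1^\nu=\rho_1^\nu+O(\varepsilon)$, inequality (7) follows. ∎

If $\rho_1=0$, then $\{y^k\}$ converges locally Q-quadratically already for $\nu=1$. With the single dummy variable of Corollary 1, this holds at every minimizer satisfying Assumption A, at a cost of at most $10\kappa_d+4$ subproblems per iteration.

If $\rho_1>0$ and $\nu$ is large, the root-convergence factor per subproblem is at most $(C_0\rho_1^\nu)^{1/(10\kappa_d+\nu+3)}$. As $\nu\to\infty$, this tends to the lower bound $\rho_1$ of Theorem 1(iii).

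## 7 Conclusion

A dominated DC decomposition never gives a lower objective value in a single SCP step, but it can turn the error into a direction that later steps remove. The best local rate is governed by the largest tangential eigenvalue for a constant decomposition, by the geometric mean for periodic ones, and by the smallest eigenvalue for adaptive ones. One flat direction, which a dummy variable can supply, gives multistep quadratic convergence without line searches or extrapolation.

The rate results are local, and the constructions use second derivatives and exact subproblem solutions. We have not optimized the constants, and we make no claim about running time compared with Newton-type methods.
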